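# Sleeper Tokens: Tight Budgets for Score-Driven KV Cache Eviction Under Persistent Attention Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

KV cache eviction rests on the hypothesis that the tokens that matter later are the ones that matter now. Scissorhands supports this with a measured persistence ratio and reports up to 5× compression. We determine how much compression such a ratio can guarantee. Consider one attention head on a stream of $n$ tokens fixed in advance, with values in the unit ball. Suppose that, for every $m$, any two queries agree on a $1-\eta$ fraction of the top $m$ tokens available to both. For expected output error $\varepsilon$ below an absolute constant, large $n$ and unrestricted key dimension, the optimal budget for eviction driven by attention scores is

$$\Theta\Big(n\min\big\{1,\ (\eta/\varepsilon)^2\log(2+R)\big\}\Big),\qquad R=\min\{\varepsilon/\eta,\ 1/\varepsilon\}.$$

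For every fixed $\eta>0$ and $\varepsilon<1$, even arbitrary streaming algorithms need $\Omega(n)$ bits in the worst case. In contrast, a fully stored prompt can be compressed once to $O(\varepsilon^{-2}\log n)$ tokens with error $16\eta+\varepsilon$.

## 1 Introduction

An autoregressive language model stores a key and a value for each token it has read. On long inputs this KV cache limits how many requests fit on a device, so many systems cap its size and permanently evict tokens that look unimportant.

Liu et al. [1] justify eviction by their *persistence of importance hypothesis*. They split a text in half and find that, in most layers, over 95% of the early tokens that are pivotal for the second half were already pivotal for the first. Their method, Scissorhands, evicts whenever the cache fills and shrinks it by up to 5×. Could a better method turn the same kind of regularity into a sublinear cache? If not, what compression factor does a given persistence ratio buy?

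The obstacle is that persistence describes one split at a time, while a budgeted cache must survive every split. Suppose a token is ignored for a while and then becomes important for good. We call it a **sleeper token**. If only one token sleeps at any moment, every split shows almost perfect persistence. Yet the former sleepers accumulate, and in the end they can carry nearly all the attention.

We show that sleepers determine the worst-case budget. With persistence ratio $1-\eta$ and small error $\varepsilon\ge\eta$, the best compression factor for score-driven eviction on long streams is of order $(\varepsilon/\eta)^2/\log(2+R)$. Section 3 gives the lower bounds, including versions in bits that cover merging, quantization and learned summaries. Section 4 gives a matching policy, which combines a low-score counter like that of Scissorhands with randomized reweighting.

**Table 1:** Memory for one head on $\eta$-persistent streams, for large $n$ and value dimension $d$. The theorems give the required lengths and key dimensions. The constants $\varepsilon_0$ and $R_0$ are absolute.

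| Setting | Error | Memory |
|---|---|---|
| Score-driven eviction | $\varepsilon\le\varepsilon_0$ | $\Theta(n\min\{1,(\eta/\varepsilon)^2\log(2+R)\})$ tokens |
| Any streaming algorithm | $\varepsilon$ with $R\ge R_0$ | $\Omega(\min\{d,R^{1/10}\}\,n(\eta/\varepsilon)^2\log R)$ bits |
| Any streaming algorithm | $\varepsilon\le\sqrt\eta/60$ | $\Omega(dn\min\{1,(\eta/\varepsilon)^2\})$ bits |
| Any streaming algorithm | $\varepsilon<1$ | $\Omega((1-\varepsilon)^4\eta^2n)$ bits |
| One compression of a stored prompt | $16\eta+\varepsilon$ | $O(\varepsilon^{-2}\log n)$ prompt tokens |

## 2 Problem Description and Related Work

A stream consists of at most $n$ triples $(q_t,k_t,v_t)$, where $n\ge2$, $v_t\in\mathbb R^d$ and $\|v_t\|\le1$. Norms are Euclidean. The attention scores and the output at step $t$ are

$$\alpha_{t,j}=\frac{e^{\langle q_t,k_j\rangle}}{\sum_{i\le t}e^{\langle q_t,k_i\rangle}},\qquad a_t=\sum_{j\le t}\alpha_{t,j}v_j .$$

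The stream does not depend on the algorithm's coins or outputs.

### 2.1 Persistence and Memory

For $s\le t$, rank the tokens $[s]=\{1,\dots,s\}$ by decreasing logit $\langle q_t,k_j\rangle$, with ties going to the earlier token. Let $\mathrm{Top}_m(t,s)$ be the first $m$ of them, or all of $[s]$ if $m>s$.

**Definition 2.1.** For $0<\eta<1$, a stream is *$\eta$-persistent* if

$$|\mathrm{Top}_m(t,s)\setminus \mathrm{Top}_m(s,s)|\le\eta m\qquad\text{for all }m\le s\le t.$$

The statistic in [1] is coarser. It calls a token pivotal at step $t$ if its score exceeds $1/t$. For a split $s$, it takes the tokens of $[s]$ that are pivotal at some later step and reports the fraction that were also pivotal by step $s$. Our hard streams pass both tests.

An algorithm has *error $\varepsilon$* if its outputs satisfy $\mathbb E\|\hat a_t-a_t\|\le\varepsilon$ for every $\eta$-persistent stream and every $t$. It knows $n,\eta,\varepsilon$ and the step number, and its coins are free. We count memory in two ways.

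- An **$M$-bit algorithm** carries $M$ bits from one step to the next and is otherwise unrestricted.
- A **score-driven policy with budget $B\ge1$** carries at most $B$ original key-value pairs between steps. It chooses them using positions, coins and the logits it has observed on cached tokens, including the arriving one. It may remember all of this for free. Its output is any function of this record and the cached values.

Scissorhands [1] and H2O [2] are score-driven.

### 2.2 Cache Compression

Several works address changes in token importance. LazyEviction [3] delays eviction to protect tokens that regain attention, and Bui et al. [4] model retention by geometric decay. Nexus sampling [5] randomizes eviction. Xie and Alanwar [6] use inverse-probability weights to estimate its error.

The closest lower bounds concern attention without persistence. Haris and Onak [7] prove linear memory bounds for unrestricted attention. Liberty et al. [8] and Chen et al. [9] obtain nearly tight bounds under norm constraints, and Haverbeck et al. [10] study minimax risk. The indexing reductions in [7–9] use a query that singles out an arbitrary stored key. Definition 2.1 forbids such queries already at $m=1$. To our knowledge, no earlier work determines memory as a function of the persistence ratio.

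Our policy borrows weighted tiers from quantile sketches [11] and the protection of each tier's top items from [12]. Retaining an item with probability inversely proportional to its waiting time appears in the delay scheduling of Ryabchenko et al. [13]. Our lower bounds use the hidden-coordinate idea of Shamir [14] and Assouad's method under information constraints [15]. A related quadratic loss occurs in the streaming needle problem [16]. The new ingredients are the sleeper construction, the argument that forces the logarithm, and the patience schedule that matches it.

## 3 The Limits of Persistence

Section 3.1 constructs persistent streams with sleepers. Section 3.2 states the memory they require.

### 3.1 Sleeper Tokens

**Construction.** Put $A=\lceil1/\eta\rceil\le2/\eta$. Each token has a label in $\{0,\dots,n^3\}$. The first $A$ tokens are *anchors*, with label $0$ and value $0$. Query $s$ has a list $Q_s$ of labels, where $\{0\}=Q_1\subseteq Q_2\subseteq\cdots$. A token is *awake* at step $s$ if its label lies in $Q_s$.

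We call this a *sleeper stream* if two conditions hold:

1. Only anchors are awake on arrival.
2. At every step, at most one token that has arrived is not awake but wakes later.

**Lemma 3.1.** *Let $\beta\ge\ln n$, and suppose every list has at most $p$ labels. Keys can be assigned to labels, and queries to lists, so that awake tokens have logit $0$ and the other tokens have either*

1. *logit exactly $-\beta$, in key dimension $n^3+1$; or*
2. *logit at most $-\beta$, in key dimension $2p+1$.*

*In both realizations every sleeper stream is $\eta$-persistent. Its persistence ratio in the sense of [1] is at least $1-\eta$ at every split $s>A$.*

**Implication.** Suppose $N$ sleepers have woken by the last step and their values sum to $S$. The tokens that are not awake have total score at most $ne^{-\beta}$, so the final output $a$ satisfies

$$\Big\|a-\frac{S}{A+N}\Big\|\le2ne^{-\beta}.\tag{1}$$

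The algorithm must therefore sum values that are identified only long after they arrive.

### 3.2 Sleepers Force Linear Memory

Recall that $R=\min\{\varepsilon/\eta,1/\varepsilon\}$.

**Theorem 3.1.** *There are absolute constants $c,R_0>0$ such that the following hold whenever $R\ge R_0$ and $n\ge8/\eta$.*

*(a) In key dimension $n^3+1$, even with $d=1$, a score-driven policy with error $\varepsilon$ needs*
$$B\ge c\,n(\eta/\varepsilon)^2\log R.$$

*(b) In key dimension $2A+3$, an $M$-bit algorithm with error $\varepsilon$ needs*
$$M\ge c\min\{d,R^{1/10}\}\,n(\eta/\varepsilon)^2\log R.$$

The proof is in Appendix A.2. For intuition, cut the stream into $N\le A$ blocks and wake one random token at the end of each. A cache holds a given sleeper with probability about $BN/n$, so it sees about $BN^2/n$ of them. The sleepers have total score about $\eta N$. Estimating their contribution therefore costs an error of about

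$$\frac{\eta N}{\sqrt{BN^2/n}}=\eta\sqrt{n/B}.$$

This does not depend on $N$, so many block lengths are equally hard. We change the block length at random and conceal it by adding decoy labels to the queries. The algorithm must then divide its memory among $\Omega(\log R)$ ranges of token ages.

The next theorem covers small errors in every value dimension, as well as errors close to $1$.

**Theorem 3.2.** *Consider an $M$-bit algorithm with error $\varepsilon>0$.*

*(a) If $\varepsilon\le\sqrt\eta/60$ and $n\ge12/\eta$, then in key dimension $2A+3$,*
$$M\ge\frac{dn}{16\lceil(60\varepsilon/\eta)^2\rceil}.$$

*(b) If $g=1-\varepsilon>0$ and $n\ge44/(\eta g)$, then in key dimension $2\lceil4A/g\rceil+3$, even with $d=1$,*
$$M\ge g^4\eta^2n/6400.$$

Part (a) shows that quantization cannot remove the factor $d$ at small errors. For part (b), note that always answering $0$ has error $1$. At a fixed persistence ratio, however high, sublinear memory cannot improve on that by any constant.

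## 4 Patient Eviction Under a Budget

Section 4.1 describes a policy that meets Theorem 3.1(a). Section 4.2 gives its guarantee and compares it with a single compression.

### 4.1 A Tiered Cache for One Attention Head

**Intuition.** Persistence limits sleepers in two ways. At any moment they hold only $O(\eta)$ of a future query's attention. Each of them also holds only $O(\eta)$, because the top-$m$ set cannot change when $m<1/\eta$. These two factors give the $\eta^2$ in the variance of a weighted sample.

**Challenges.** Randomness is necessary. Uniform attention is perfectly persistent, but a deterministic score-driven policy cannot tell whether its evicted values were all $+1$ or all $-1$. Its error is thus at least $1-(B+1)/n$ (compare [6]). A policy also cannot compute true ranks, since it has discarded most of the keys.

**Approach.** Tokens live in tiers $\ell=0,1,\dots$, and a token in tier $\ell$ has weight $2^\ell$. Each token counts the steps at which it ranks low within its own tier. It becomes eligible for eviction when this count reaches the tier's *patience* $L_\ell$.

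> **Algorithm 1: Patient Eviction.** At step $s$:
>
> 1. Insert token $s$ into tier $0$ with counter $0$.
> 2. With $w_j$ the weight of cached token $j$, output
> $$\hat a_s=\frac{\sum_jw_je^{\langle q_s,k_j\rangle}v_j}{\sum_jw_je^{\langle q_s,k_j\rangle}}.$$
> 3. In each tier, rank the tokens by $q_s$ and increment the counters of all but the top $b$.
> 4. While some tier $\ell$ has two tokens with counter at least $L_\ell$, take the two oldest such tokens and toss a fair coin. Evict the loser. Move the winner to tier $\ell+1$ and reset its counter to $0$.

With $\delta=\varepsilon/36$ and $H=\eta n/\delta$, we set

$$b=\lceil\delta^{-2}+4\log_2n+1\rceil,\qquad
L_\ell=\begin{cases}1,&2^\ell<\delta^2/\eta,\\[2pt] \big\lceil\min\{2^\ell\eta^2n/\delta^2,\ H\}\big\rceil,&\text{otherwise.}\end{cases}$$

**Overhead.** Each cached token stores its position, tier and counter. The policy uses only logits that attention already computes.

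### 4.2 Theoretical Analysis

**Theorem 4.1.** *Let $\eta\le\varepsilon\le1$. In all key and value dimensions, with no bound on the logits, Algorithm 1 has error $\varepsilon$ on $\eta$-persistent streams. On every stream and for every outcome of the coins, it stores at most*

$$O\Big(n(\eta/\varepsilon)^2\log(2+R)+(\varepsilon^{-2}+\log n)\log n\Big)\quad\text{tokens.}$$

**Corollary 4.1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$, $0<\eta<1$, $n\ge n_0(\eta,\varepsilon)$ and unrestricted key dimension, the least budget of a score-driven policy with error $\varepsilon$ is*

$$\Theta\big(n\min\{1,(\eta/\varepsilon)^2\log(2+R)\}\big).$$

*The implied constants are absolute.*

A single compression is much cheaper. It suffices to sample from geometric buckets of ranks, of the kind Birgé used for monotone densities [17].

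**Theorem 4.2.** *Let $0<\varepsilon\le1$. Given $q_s$ and all of the first $s$ tokens of an $\eta$-persistent stream, one can replace those tokens by $O(\varepsilon^{-2}\log n)$ weighted tokens. If later tokens are kept, the expected error at every step $t\ge s$ is at most $16\eta+\varepsilon$.*

Our lower bounds use only the final output. So, for small fixed $\eta$ and a fixed error between $17\eta$ and $1$, a logarithmic cache chosen just before the last step is enough. No streaming algorithm can always reach such a cache without using linear memory along the way.

## 5 Discussion, Limitation, and Future Work

These are worst-case results for one head, and we ran no experiments. The constants are large, especially $R_0$, so the bounds describe scaling and do not predict a compression factor for a particular model. The low-dimensional keys of Lemma 3.1 have very large entries. All our lower bounds also hold in the high-dimensional realization, where the logits are logarithmic in $n$ for fixed $\varepsilon$.

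Theorem 4.1 needs persistence for each query and each $m$. The 95% reported in [1] measures the coarser statistic and should not be read as $\eta=0.05$. The assumption can be relaxed by replacing $\mathrm{Top}_m(s,s)$ in Definition 2.1 with $\mathrm{Top}_{Km}(s,s)$, for an integer $K\ge1$. The same proof then works with $b$ multiplied by $K$, which affects only the additive term of the budget.

We also do not feed approximate outputs back into the stream. The error analysis in [1] addresses such feedback in a simplified model, under contraction and power-law assumptions, and is not directly comparable with ours. Extending Theorem 4.1 to feedback is open. It is also open whether general algorithms must pay both the full factor $d$ and the factor $\log R$ when $d$ is much larger than $R$.

## 6 Conclusion

A high persistence ratio allows a stored prompt to be compressed to logarithmic size, with error of order $\eta$. Under a budget enforced at every step, it guarantees only a constant compression factor. For score-driven eviction on long streams at small error $\varepsilon\ge\eta$, that factor is $\Theta((\varepsilon/\eta)^2/\log(2+R))$, and patient randomized eviction attains it.

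# Appendix

## A Proofs

Information is measured in nats. We use the standard inequalities $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$.

### A.1 Proof of Lemma 3.1

For the first realization, give label $\lambda$ the basis vector $e_\lambda$ as its key. Give list $Q$ the query $-\beta\sum_{\lambda\notin Q}e_\lambda$.

For the second, put $x_\lambda=4^\lambda$ and use the key $2^{p\lambda}(1,x_\lambda,\dots,x_\lambda^{2p})$. The query is the coefficient vector of the polynomial $-\beta\prod_{\kappa\in Q}(x-x_\kappa)^2$. The logit is then

$$-\beta\,2^{p\lambda}\prod_{\kappa\in Q}(x_\lambda-x_\kappa)^2 .$$

This is $0$ on $Q$ and at most $-\beta$ elsewhere. For $\lambda\ne\kappa$, the factor $(x_\lambda-x_\kappa)^2$ lies between $\frac9{16}\max(x_\lambda,x_\kappa)^2$ and $\max(x_\lambda,x_\kappa)^2$. Passing from one unlisted label to a larger one therefore multiplies the magnitude of the logit by at least $2^p(9/16)^p>1$.

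In both realizations, every query ranks the awake tokens first, by position. It ranks the others in an order that does not depend on the query.

Fix $s\le t$ in a sleeper stream. At most one token of $[s]$ changes status between steps $s$ and $t$, and the two rankings of $[s]$ agree once it is removed. Hence $|\mathrm{Top}_m(t,s)\setminus\mathrm{Top}_m(s,s)|\le1$. Both rankings begin with the anchors, so the difference is empty for $m\le A$. For $m>A$ we have $1\le\eta m$. This proves $\eta$-persistence.

A token that is not awake has score below $1/n$ and is not pivotal. At a step $s>A$, token $s$ is not awake, so the scores are not all equal. The awake tokens share the largest score, which therefore exceeds $1/s$. The pivotal tokens are thus exactly the awake ones, and the ratio of [1] is at least $A/(A+1)\ge1-\eta$. ∎

### A.2 Proof of Theorem 3.1

We prove both parts together. For (a), use the first realization, take $d=1$ and write $M=B$. For (b), use either realization. By leaving coordinates unused, we may assume $d\le R^{1/10}$. We may also assume that the algorithm respects its memory bound on all inputs. Take $\beta=\ln(2n/\varepsilon)$, and let $R_0$ be large enough for the numerical inequalities below.

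**Parameters.** Set

$$\Lambda=\lfloor\tfrac1{10}\log_2R\rfloor,\qquad G=\lceil800d\varepsilon/\eta\rceil\le1600d\varepsilon/\eta,\qquad\gamma=\frac1{2d}.$$

Since $\varepsilon\le1/R$, we have $G2^\Lambda\le1600R^{-4/5}/\eta\le A$. Let $T$ be the largest multiple of $2^\Lambda$ with $A+GT\le n$. Then $GT\ge n-2A\ge n/2$.

We may assume $M\le dn(\eta/\varepsilon)^2\Lambda/3200$, since otherwise the theorem holds. This gives $M/T\le d^2\Lambda\eta/\varepsilon\le\Lambda R^{-4/5}$, and so

$$3\cdot2^{3\Lambda/2}\sqrt{M/T}\le3\sqrt\Lambda\,R^{-1/4}\le1/\Lambda.\tag{2}$$

**The random stream.** Draw a uniform secret $u\in\{\pm1\}^d$. After the anchors come $G$ *epochs* of $T$ steps each. Every epoch independently draws a uniform block length

$$h\in\{T,T/2,\dots,T/2^{\Lambda-1}\}$$

and is cut into blocks of that length. All these lengths are even. The remaining choices are made independently as follows.

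- Each token receives a uniform label $\lambda_j\in[n^3]$.
- Each block chooses its sleeper $J$ uniformly from its first half $F$.
- Values are $v_j=X_j/\sqrt d$ with $X_j\in\{\pm1\}^d$. For ordinary tokens $X_j$ is uniform. For the sleeper it has density $1+\gamma_h\langle u,x\rangle$ relative to uniform, where $\gamma_h=\gamma h/T$. This density lies in $[\frac12,\frac32]$ and has mean vector $\gamma_hu$.
- At every multiple of $T/2^{\Lambda-1}$ within an epoch, one label joins the list. At the last step of a block it is $\lambda_J$. Otherwise it is a fresh uniform label from $[n^3]$, called a *decoy*.

Lists have at most $A+1$ labels, so the second realization has dimension $2A+3$. With probability at least $1-2/n$, the random token labels and decoys are all distinct. In that case the stream is a sleeper stream.

By the *state* we mean everything the algorithm carries, together with the current list. Let $P_u$ be the joint law, given $u$, of the block lengths, the states at block boundaries and the final output. Write $u^i$ for $u$ with coordinate $i$ flipped.

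Our first lemma says that an accurate algorithm learns the secret.

**Lemma A.1.** *The algorithm's coins can be fixed so that $\mathbb E_u\sum_{i=1}^d\mathrm{KL}(P_u\|P_{u^i})\ge d/2$.*

*Proof.* Condition on $u$ and the block lengths. There are $N\le G2^\Lambda\le A$ sleepers. Since $(T/h)\gamma_h=\gamma$, the sum $S$ of their values has mean $G\gamma u/\sqrt d$. Also $\mathbb E\|S-\mathbb ES\|^2\le N$. Put $\bar a=\mathbb ES/(A+N)$, so that $\|\bar a\|=G\gamma/(A+N)\ge100\varepsilon$.

Guess $u$ by the signs of the final output $\hat a$. The fraction of wrong signs is at most

$$\min\{1,\ \|\hat a-\bar a\|^2/\|\bar a\|^2\}\le\|\hat a-\bar a\|/\|\bar a\|.$$

By (1) and the error guarantee on sleeper streams, its expectation is at most

$$\frac2n+\frac{2\varepsilon}{100\varepsilon}+\frac{\sqrt{G2^\Lambda}}{G\gamma}\le\frac14 .$$

Here we used $G\gamma^2/2^\Lambda\ge200R^{4/5}$ and $n\ge8/\eta\ge8R^2$.

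Fix coins for which the overall expected fraction is at most $1/4$. Any test between $P_u$ and $P_{u^i}$ has average error at least $(1-\mathrm{TV})/2$. The average of $\mathrm{TV}(P_u,P_{u^i})$ over $u$ and $i$ is therefore at least $1/2$. Pinsker's and Jensen's inequalities finish the proof. ∎

The coins are fixed from now on. Call a block *idle* if all its $X_j$ are uniform and the label added at its last step is also a decoy. An epoch of idle blocks has the same law for every $h$.

We use the following consequence of the memory bound:

> (∗) Given a starting state and all subsequent token labels and added labels, the state at any fixed later step takes at most $2^M$ values.

For an $M$-bit algorithm this is immediate. For a score-driven policy, the labels determine the logits and hence the cached positions. Only the signs of at most $B$ cached values remain undetermined.

Consider a block $D$ started in state $z$. Let $\Xi$ collect its token labels and the decoys added before its last step. Let $W$ be the state just before that step. Define

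$$f_D(z)=I(X_F;W\mid\Xi)\quad\text{when }D\text{ is idle.}$$

By (∗), $0\le f_D(z)\le M$. Put $\mu_j=\mathbb E[X_j\mid W,\Xi]$, also under the idle law. A sign with mean $\mu$ has divergence at least $\mu^2/2$ from a uniform sign. Mutual information is superadditive over independent coordinates, so

$$\sum_{j\in F}\mathbb E\|\mu_j\|^2\le2f_D(z).\tag{3}$$

The second lemma bounds what one block reveals about the secret.

**Lemma A.2.** *Let $K_u$ be the law of the state and output at the end of a real block $D$ of length $h$, started in state $z$. Then*

$$\sum_i\mathrm{KL}(K_u\|K_{u^i})\le32\gamma_h^2f_D(z)/h.$$

*Proof.* The final state and output are functions of $(\Xi,J,W)$ and the last token's value. That value is independent of the triple and of $u$, so it suffices to compare the laws of the triple.

If $X_J$ were uniform, $J$ would be independent of the values, $\Xi$ and $W$. Relative to that law, the real triple has density $1+\gamma_h\langle u,\mu_J\rangle\ge1/2$. Flipping $u_i$ changes this density by $2\gamma_h|\mu_{J,i}|$. The $\chi^2$-divergence is thus at most $8\gamma_h^2\,\mathbb E\mu_{J,i}^2$. Sum over $i$, average over the $h/2$ choices of $J$, and apply (3). ∎

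The third lemma shows that a real block is hard to tell from an idle one.

**Lemma A.3.** *From any starting state, the states after a real block and after an idle block of length $h$ have total variation distance at most $3\sqrt{M/h}$.*

*Proof.* Write $Y_j=(\lambda_j,X_j)$. Let $\pi$ be the law of $(W,Y_J)$ when $X_J$ is uniform, and let $\pi'$ be the product of its marginals. We claim that $\mathrm{TV}(\pi,\pi')\le2\sqrt{M/h}$.

For an $M$-bit algorithm, the $Y_j$ are independent of each other and of the decoys. Hence $\sum_{j\in F}I(Y_j;W)\le M$. Since $Y_J$ is independent of $J$,

$$I(Y_J;W)\le I(Y_J;W\mid J)\le2M/h.$$

Pinsker's inequality gives the claim.

For a score-driven policy, let $W^*$ be the state obtained when $Y_J$ is replaced by an independent copy. Then $(W^*,Y_J)$ has law $\pi'$. Except with probability $2/n^2$, neither of the two labels is listed before the last step. The two runs then see identical logits and evict the same positions. So $W^*=W$ unless $J$ is cached in $W$, which has probability at most $2B/h$. The distance is at most $\min\{1,4B/h\}\le2\sqrt{B/h}$, as claimed.

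Now multiply both $\pi$ and $\pi'$ by the density $1+\gamma_h\langle u,X_J\rangle$. Their distance grows by a factor of at most $3/2$. The first becomes the real law of $(W,Y_J)$. Under the second, $W$ has its idle law and $\lambda_J$ is an independent uniform label, just like a decoy. Applying the last step to both proves the lemma. ∎

The last lemma shows that different block lengths compete for the same memory.

**Lemma A.4.** *Run an idle epoch from any fixed state, and let $z_D$ be the state at the start of $D$. Then*

$$\sum_h\frac hT\sum_{D:\,|D|=h}\mathbb E f_D(z_D)\le2M,$$

*where the sums cover the blocks of all $\Lambda$ partitions of the epoch.*

*Proof.* Let $\Xi^*$ collect all labels and decoys of the epoch. Let $W_x$ be the state after $x$ of its steps, for $0\le x<T$. For a block $D$ with first half $F$, let $X_{<F}$ denote the earlier values in the epoch.

The pair $(X_{<F},\Xi^*)$ affects the law of $(X_F,W)$ only through $(z_D,\Xi)$, which it determines. Thus

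$$\mathbb Ef_D(z_D)=I(X_F;W\mid X_{<F},\Xi^*).$$

Suppose step $x+1$ lies in the second half of $D$. Then $W$ is a function of $W_x$, $\Xi^*$ and independent later values, so

$$\mathbb Ef_D(z_D)\le I(X_F;W_x\mid X_{<F},\Xi^*).\tag{4}$$

Fix $x$. The blocks whose second half contains step $x+1$ are nested, and each lies in the second half of every larger one. Their first halves are therefore disjoint intervals. By the chain rule and (∗), the right sides of (4) for these blocks sum to at most $M$.

Finally, sum over the $T$ values of $x$. Each block of length $h$ is counted $h/2$ times, which gives the lemma. ∎

**Completing the proof.** Condition on $u$ and on the state at the start of an epoch. The epoch's block length is independent of both.

Given $h$, fewer than $2^\Lambda$ blocks of the epoch precede any block $D$, and $h\ge T2^{-\Lambda}$. Apply Lemma A.3 one block at a time. By (2), the real and idle laws of $z_D$ are within $1/\Lambda$ in total variation. Since $0\le f_D\le M$, Lemma A.4 gives

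$$\sum_h\frac hT\sum_{|D|=h}\mathbb E_{\rm real}[f_D(z_D)\mid h]\le2M+\Lambda\cdot\frac M\Lambda=3M.$$

Given $u$ and the block lengths, the boundary states form a Markov chain. Each length has probability $1/\Lambda$, and $32\gamma_h^2/h=(32\gamma^2/T)(h/T)$. The chain rule for divergence and Lemma A.2 now give

$$\sum_i\mathrm{KL}(P_u\|P_{u^i})\le G\cdot\frac{32\gamma^2}{T\Lambda}\cdot3M=\frac{24GM}{d^2T\Lambda}.$$

Combining this with Lemma A.1 and $T\ge n/(2G)$,

$$M\ge\frac{d^3T\Lambda}{48G}\ge\frac{d^3n\Lambda}{96G^2}\ge\frac{dn\Lambda}{96\cdot1600^2}\Big(\frac\eta\varepsilon\Big)^2.\qquad∎$$

### A.3 Proof of Theorem 3.2

Both parts use a simpler stream. After the anchors come $N$ blocks, whose length $h$ is the largest even integer with $A+Nh\le n$. If $n\ge2A+4N$, then $h\ge n/(2N)$.

Each token after the anchors is labelled by its position, and there are no decoys. In each block, a uniform token $J$ of the first half wakes at the last step. Values in first halves are $X_j/\sqrt d$ with $X_j$ independent and uniform in $\{\pm1\}^d$. All other values are $0$. Every outcome is a sleeper stream, realizable in key dimension $2N+3$.

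In each part, fix the coins so that the average final error is at most $\varepsilon$. Let $W$ be the state before a block's last step, and let $\mu_j$ be the mean of $X_j$ given $W$ and the block's starting state. As in (3), for every starting state,

$$\mathbb E\|\mu_J\|^2\le4M/h.\tag{5}$$

**(a)** Take $N=\lceil(60\varepsilon/\eta)^2\rceil\le A$ and $\beta=\ln(2n/\varepsilon)$. Then $n\ge6A\ge2A+4N$. Suppose that $M\le dh/8$.

Condition on every block's $J$ and $W$. This determines the final output. It also constrains the values of each block separately, so the blocks remain independent, and each sleeper's value has conditional mean $\mu_J/\sqrt d$.

Let $\Delta_i$ be the difference between the $i$th sleeper's value and a conditionally independent copy. The $\Delta_i$ are conditionally independent and symmetric. They satisfy $\|\Delta_i\|\le2$ and, by (5),

$$\mathbb E\|\Delta_i\|^2=2\big(1-\mathbb E\|\mu_J\|^2/d\big)\ge1.$$

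For fixed vectors $y_i$ and independent uniform signs $\xi_i$, the fourth moment of $\|\sum\xi_iy_i\|$ is at most $3(\sum\|y_i\|^2)^2$. Hölder's inequality then gives $\mathbb E\|\sum\xi_iy_i\|\ge(\sum\|y_i\|^2/3)^{1/2}$. Since $\sum\|\Delta_i\|^2\le4N$,

$$\mathbb E\|S-(A+N)\hat a\|\ge\tfrac12\,\mathbb E\Big\|\sum_i\Delta_i\Big\|\ge\frac{\mathbb E\sum_i\|\Delta_i\|^2}{2\sqrt3\cdot2\sqrt N}\ge\frac{\sqrt N}7 .$$

By (1) and $A+N\le4/\eta$, the error is at least $\eta\sqrt N/28-\varepsilon>\varepsilon$. This is a contradiction, so $M>dh/8\ge dn/(16N)$.

**(b)** Take $d=1$, $N=\lceil4A/g\rceil\le10/(\eta g)$ and $\beta=\ln(8n/g)$. Again $n\ge2A+4N$. Modify the stream so that all sleepers have the same uniformly random value $\sigma\in\{\pm1\}$. Let $P_\sigma$ be the law of the boundary states and final output. Let $P_0$ be the corresponding law for the unmodified stream.

From a given starting state, the law of a block's $(J,W)$ has density $1+\sigma\mu_J$ relative to its unmodified law. By (5) and the chain rule, $\mathrm{KL}(P_\sigma\|P_0)\le4NM/h$. Pinsker's inequality and the triangle inequality give

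$$\theta:=\mathrm{TV}(P_{+1},P_{-1})\le4N\sqrt{M/n}.$$

By (1), the true output is within $g/4$ of $\sigma\rho$, where $\rho=N/(A+N)\ge1-g/4$. Every real $x$ satisfies $|x-\rho|+|x+\rho|\ge2\rho$. Integrating this over the common part of $P_{+1}$ and $P_{-1}$ yields

$$1-g=\varepsilon\ge\rho(1-\theta)-g/4\ge1-g/2-\theta.$$

Thus $\theta\ge g/2$, and $M\ge g^2n/(64N^2)\ge g^4\eta^2n/6400$. ∎

### A.4 Proof of Theorem 4.1

Coin tosses preserve total weight, so only tiers $\ell\le\log_2n$ are used. We prepare three lemmas. The first bounds the size of the cache.

**Lemma A.5.** *At the end of every step, the cache holds at most $(4b+2)(1+\log_2n)+4\sum_\ell2^{-\ell}L_\ell$ tokens.*

*Proof.* Let $E_\ell(x)$ be the largest number of tokens that enter tier $\ell$ during any $x$ consecutive steps. Steps before the stream begins count as empty.

At the end of a step, consider the tokens of tier $\ell$ that entered it before the last $2L_\ell$ steps. All but at most one have counter below $L_\ell$. Each of those was in the tier's top $b$ on more than $L_\ell$ of the last $2L_\ell$ steps. These steps offer only $2bL_\ell$ top places, so at most $2b+1$ tokens are under consideration. The tier thus has at most $2b+1+E_\ell(2L_\ell)$ tokens.

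Apply the same observation at the start of a window of $x$ steps. At most $2b+1+E_\ell(x+2L_\ell)$ tokens leave the tier during the window, and half of those that leave are promoted. Hence

$$E_{\ell+1}(x)\le\tfrac12\big(2b+1+E_\ell(x+2L_\ell)\big),\qquad E_0(x)\le x.$$

Induction gives $E_\ell(x)\le2b+1+2^{-\ell}(x+2\sum_{i<\ell}L_i)$. Tier $\ell$ therefore has at most $4b+2+2^{1-\ell}\sum_{i\le\ell}L_i$ tokens. Sum over $\ell$. ∎

Now fix an $\eta$-persistent stream and a step $t$, and write $\alpha_j=\alpha_{t,j}$. Let $m_j$ be the rank of $j$ in $[t]$ under $q_t$, rounded up to a power of two. A token of rank $r$ has score at most $1/r$, so

$$\alpha_jm_j\le2.\tag{6}$$

Call $j$ *asleep* at step $s$, where $j\le s\le t$, if $j\notin\mathrm{Top}_{m_j}(s,s)$. Let $\tau_j$ count these steps. None of these quantities depends on the coins.

**Lemma A.6.** *At each step, the tokens that are asleep have total score $\sum\alpha_j\le4\eta$. Consequently $\sum_j\alpha_j\tau_j\le4\eta n$. Moreover, $\tau_j>0$ implies $\alpha_j\le2\eta$.*

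*Proof.* Fix $s\le t$ and a power of two $m$. The set $\mathrm{Top}_m(t,t)\cap[s]$ equals $\mathrm{Top}_{m'}(t,s)$ for some $m'\le m$. By persistence, at most $\eta m$ of its members lie outside $\mathrm{Top}_m(s,s)$. So at most $\eta m$ tokens with $m_j=m$ are asleep at $s$. If there is one, then $m\ge1/\eta>1$, and (6) gives $\alpha_j\le2\eta$.

For $m\ge2$, let $\alpha^*_m$ be the largest score in the group $\{j:m_j=m\}$, whenever that group is nonempty. The preceding group has at least $m/4$ tokens, each with score at least $\alpha^*_m$. Hence $\sum_{m\ge2}m\alpha^*_m\le4$. The tokens asleep at $s$ have total score at most $\sum_{m\ge2}\eta m\alpha^*_m\le4\eta$. ∎

Let $\mathcal B$ be the event that, for some $s$ and $\ell$, at least $b$ members of $\mathrm{Top}_{\lfloor b2^\ell/6\rfloor}(s,s)$ ever reach tier $\ell$.

**Lemma A.7.** *Any $r$ fixed tokens all reach tier $\ell$ with probability at most $2^{-\ell r}$. Also, $\Pr(\mathcal B)\le n^22^{-b}$.*

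*Proof.* Give a token weight $1$ before arrival and $0$ after eviction. For this proof, freeze its weight once it reaches $2^\ell$. Consider the product of the $r$ weights. A toss below tier $\ell$ preserves its conditional mean if it involves one of these tokens, and makes it zero if it involves two. Other tosses leave it unchanged. The product is thus a nonnegative supermartingale starting at $1$, which proves the first claim.

For fixed $s$ and $\ell$, a union bound over sets of $b$ tokens gives probability at most

$$\binom{\lfloor b2^\ell/6\rfloor}{b}2^{-\ell b}\le(e/6)^b\le2^{-b}.$$

There are at most $n^2$ pairs $(s,\ell)$. ∎

**The error bound.** Let $w_j$ be the weights used for the output at step $t$, with $w_j=0$ for evicted tokens. The coins are fair, so $\mathbb Ew_j=1$. We claim that for any fixed vectors $y_j$ with $\|y_j\|\le1$,

$$\mathbb E\Big\|\sum_{j\le t}\alpha_j(w_j-1)y_j\Big\|\le18\delta.\tag{7}$$

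By Lemma A.6, the tokens with $\tau_j\ge H$ have total score at most $4\delta$. Since $\mathbb E|w_j-1|\le2$, they contribute at most $8\delta$.

Let $\mathcal S=\{j\le t:\tau_j<H\}$, and set $y_j=0$ outside $\mathcal S$. The remaining sum evolves as a martingale over the tosses. A toss between $i$ and $j$ in tier $\ell$ changes it by $\pm2^\ell(\alpha_iy_i-\alpha_jy_j)$. Let $p_{j\ell}$ be the probability that $j$ takes part in a toss in tier $\ell$ before step $t$. Martingale increments are orthogonal, so the second moment of the sum is at most

$$2\sum_{j\in\mathcal S}\alpha_j^2\sum_\ell4^\ell p_{j\ell}.\tag{8}$$

First suppose $b2^\ell\ge6m_j$ and $L_\ell>\tau_j$. If the counter of $j$ increases in tier $\ell$ at a step $s$ when $j$ is not asleep, then $b$ tokens of that tier lie in $\mathrm{Top}_{m_j}(s,s)$. This implies $\mathcal B$. Outside $\mathcal B$, the counter stays at most $\tau_j<L_\ell$ before step $t$. Hence $p_{j\ell}\le\Pr(\mathcal B)$. Together, such tiers add at most $2n^2\cdot n^22^{-b}\le\delta^2$ to the inner sum in (8).

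For the other tiers, use $p_{j\ell}\le2^{-\ell}$. Since $\tau_j<H$, each of them satisfies one of

$$2^\ell<\frac{6m_j}b,\qquad\Big(\tau_j\ge1\ \text{ and }\ 2^\ell<\frac{\delta^2}\eta\Big),\qquad2^\ell\le\frac{\delta^2\tau_j}{\eta^2n}.$$

Summing the three geometric series gives

$$\sum_\ell4^\ell p_{j\ell}\le\delta^2+\frac{12m_j}b+\frac{2\delta^2}\eta\mathbf 1[\tau_j\ge1]+\frac{2\delta^2\tau_j}{\eta^2n}.$$

By (6), Lemma A.6 and $b\ge\delta^{-2}$, expression (8) is at most $2(1+24+4+16)\delta^2=90\delta^2$. The tokens of $\mathcal S$ therefore contribute at most $10\delta$, which proves (7).

Finally, put $V=\sum_j\alpha_jw_jv_j$ and $Z=\sum_j\alpha_jw_j$. Then $\hat a_t=V/Z$ and $\|\hat a_t\|\le1$, so

$$\|\hat a_t-a_t\|=\|(V-a_t)+(1-Z)\hat a_t\|\le\|V-a_t\|+|Z-1|.\tag{9}$$

Applying (7) with $y_j=v_j$ and with $y_j=1$ gives expected error at most $36\delta=\varepsilon$.

**The budget.** By the choice of $L_\ell$,

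$$\sum_\ell2^{-\ell}L_\ell\le2+\sum_{2^\ell\ge\max\{1,\delta^2/\eta\}}\min\Big\{\frac{\eta^2n}{\delta^2},\ \frac{\eta n}{2^\ell\delta}\Big\}.$$

The terms with $2^\ell>\delta/\eta$ sum to at most $2\eta^2n/\delta^2$. In the remaining terms, $2^\ell$ ranges over an interval whose endpoints have ratio $\min\{\delta/\eta,1/\delta\}\le36R$. There are at most $1+\log_2(36R)$ such terms, each at most $\eta^2n/\delta^2$. Lemma A.5 gives the stated budget. ∎

### A.5 Proof of Corollary 4.1

Take $\varepsilon_0=1/R_0$. If $\varepsilon/\eta\ge R_0$, then $R\ge R_0$. Theorems 3.1(a) and 4.1 match once $n$ is large enough to absorb the additive term.

Otherwise the claimed budget is $\Theta(n)$, and keeping every token attains it. Put $\eta'=\varepsilon/R_0<\eta$. Every $\eta'$-persistent stream is $\eta$-persistent, so Theorem 3.1(a) applied with $\eta'$ gives $B=\Omega(n)$. ∎

### A.6 Proof of Theorem 4.2

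Put $\delta=\varepsilon/4$ and sort $[s]$ by $q_s$. Cut this order into consecutive cells, where a cell starting at rank $r$ has $\lceil\delta^2r\rceil$ tokens. The last cell may be shorter. Starting ranks grow by a factor of at least $1+\delta^2$, so there are $O(\delta^{-2}\log n)$ cells. Independently keep one uniform token from each cell, weighted by the cell's size. Later tokens have weight $1$.

Fix $t\ge s$, use the notation of Appendix A.4, and consider $\sum_j\alpha_j(w_j-1)y_j$ with $\|y_j\|\le1$. By Lemma A.6, the tokens asleep at $s$ contribute at most $8\eta$ in expected norm.

Every other token $j\le s$ has rank at most $m_j$ under $q_s$. Its cell is either a singleton, which contributes no error, or has size at most $2\delta^2m_j$. A cell $C$ contributes variance at most $|C|\sum_j\alpha_j^2$, where the sum covers its tokens that are not asleep. By (6), the total variance is at most $\sum_j2\delta^2m_j\alpha_j^2\le4\delta^2$.

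The whole sum thus has expected norm at most $8\eta+2\delta$. By (9), the expected output error is at most $16\eta+4\delta=16\eta+\varepsilon$. ∎
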